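# Optimal Task Assignment for Crowdsourced Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In crowdsourced regression, a worker's reliability can be learned only by comparing her answers with those of her co-workers. The attainable error therefore depends on who works with whom. We ask whether the customary random regular assignment is the best choice, and show that it is not. When the workers' variances are close, the shortest cycles of the assignment lower the mean squared error if they contain an odd number of tasks, and raise it otherwise. From this we identify the exact optimum among all assignments with a given budget and workload: whenever the parameters allow it, the crowd must be split into disconnected teams, each a Steiner system or its dual. For high-dimensional tasks and large workloads, such teams beat the random assignment under every smooth prior on the variances. We also give priors that reverse this ranking, so no assignment is universally optimal.

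## 1 Introduction

A requester who buys real-valued labels from a crowd makes two decisions: which workers see which tasks, and how their answers are combined. Ok et al. (2017) studied the second decision for Gaussian workers of unknown variance. They drew the assignment as a random $(\ell,r)$-regular graph, with $\ell$ workers per task and $r$ tasks per worker. They then gave conditions under which a Bayesian iterative algorithm (BI) attains the minimum mean squared error (MSE) on that graph.

This paper concerns the first decision: *which assignment has the smallest minimum MSE?* A random graph looks like a good candidate, since it is well connected and almost never repeats a comparison. However, a disagreement between two workers reveals only the sum of their variances, while the weighting of their answers depends on which variance is larger. That is learned most directly by comparing both with the same third worker, which a sparse random assignment almost never does.

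**Contribution.** For close variances, we compute the effect of a shortest cycle on the MSE and find that its sign alternates with the length (Theorem 1). We then solve the assignment problem exactly whenever a suitable Steiner system exists and its size divides the number of tasks (Theorem 2). The competitors are all assignments within the budget and workload, regular or not, and the range of validity does not shrink with the number of tasks. The random assignment is strictly suboptimal for every $\ell,r\ge2$.

In high dimension, the optimal teams reduce the cost of not knowing the variances by a constant factor, and by an unbounded factor when $\ell=r=2$ (Theorem 3). For large workloads their advantage persists however far apart the variances are (Theorem 4). Some restriction is necessary, because for mostly precise crowds the random assignment wins (Theorem 5).

**Related work.** For binary classification, Karger et al. (2014) proved that random regular assignments reach a target accuracy within a constant factor of the least possible budget. Such a guarantee does not rank assignments with the same degrees. Ma et al. (2017) showed that skills in binary classification are asymptotically identifiable only if the co-worker graph has an odd cycle. The use of three instruments to separate their variances goes back to Grubbs (1948). Our sign law is a quantitative, finite-sample relative of these facts. Caragiannis et al. (2014) used disjoint projective planes in ordinal peer grading, but their guarantee is the same for all graphs without 4-cycles.

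Classical design theory proves the optimality of balanced block designs for comparing a fixed set of treatments in a linear model, where a design must be connected (see Bailey and Cameron, 2009). The closest result we know is that of Mukerjee (1997) on diallel crosses, a linear model in which each observation is a sum of two parameters. He proved that certain group divisible designs are E-optimal, and also A- and D-optimal in the saturated case. The information matrix in our Theorem 3 with $\ell=2$ is of this type. Our objective, in contrast, is the Bayes risk of a nonlinear model.

We borrow the oracle that reveals boundary variances from Ok et al. (2017). We also use linked-cluster expansion, the van Trees argument (Gill and Levit, 1995), and polynomial bounds on spectral criteria, which are standard in design theory.

## 2 Problem Formulation

### 2.1 Model and Optimal Estimator

An assignment is a simple bipartite graph $G=(V,W,E)$ with $n$ tasks, $m$ workers and no idle worker. Task $i$ has worker set $M_i$. Worker $u$ has task set $N_u$ and *load* $|N_u|$.

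The variances $\sigma_u^2$ are i.i.d. from a known prior with compact support in $(0,\infty)$. Ok et al. take the prior uniform on a finite set. The true positions $\mu_i$ are i.i.d. $\mathcal N(0,\tau^2I_d)$. Given these, the answers $A_{iu}\sim\mathcal N(\mu_i,\sigma_u^2I_d)$ are independent.

We allow $\tau=\infty$. This means that every task has a worker and that estimators are equivariant under separate shifts of the tasks. Put $Y_{iu}=A_{iu}$ if $\tau<\infty$, and $Y_{iu}=A_{iu}-|M_i|^{-1}\sum_{v\in M_i}A_{iv}$ if $\tau=\infty$. Define

$$\bar\sigma_i^2=\Big(\tau^{-2}+\sum_{u\in M_i}\sigma_u^{-2}\Big)^{-1},\qquad w_{iu}=\frac{\bar\sigma_i^2}{\sigma_u^2},\qquad \bar\mu_i=\sum_{u\in M_i}w_{iu}A_{iu}.$$

An oracle knowing the variances outputs $\bar\mu_i$. Given the variances, its error is $\mathcal N(0,\bar\sigma_i^2I_d)$ and independent of $Y$. Hence the optimal estimator is $\hat\mu_i^*=\sum_u\mathbb E[w_{iu}\mid Y]A_{iu}$, and its MSE is

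$$R_i=d\,\mathbb E\bar\sigma_i^2+X_i,\qquad X_i=\mathbb E\|\hat\mu_i^*-\bar\mu_i\|^2. \tag{1}$$

### 2.2 Assignment Problem

The *risk* $R(G)$ and the *excess* $X(G)$ are the averages of $R_i$ and $X_i$ over tasks. Fix integers $\ell,r\ge2$. We call $G$ *feasible* if $|E|\le\ell n$ and every load is at most $r$. The goal is to minimize $R(G)$ over feasible assignments. Among $(\ell,r)$-regular assignments, only the excess varies.

Let $G_n$ be a uniformly random $(\ell,r)$-regular assignment, and set

$$R_{\rm rand}=\liminf_n\mathbb ER(G_n),\qquad X_{\rm rand}=\liminf_n\mathbb EX(G_n).$$

These bound the performance of every algorithm on $G_n$, including BI. We use the standard fact that a ball of fixed radius in $G_n$ is a tree with probability tending to one.

A *$g$-gon* is a cycle of $G$ with $g$ tasks and $g$ workers, and $c_g(i)$ counts the $g$-gons through task $i$. An assignment without 2-gons is *linear*. Distances are measured in $G$, and $\Delta=r(\ell-1)$.

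## 3 Assignment by Steiner Teams

### 3.1 Steiner Teams

A *Steiner team*, or simply a *team*, is an $(\ell,r)$-regular assignment with the following property.

- If $r\ge\ell$, every two workers share exactly one task. This is a Steiner system $S(2,\ell,\Delta+1)$.
- If $r<\ell$, every two tasks share exactly one worker. This is the dual of a Steiner system.

Its number of tasks $n_*$ is determined by $(\ell,r)$. A *Steiner assignment* is a disjoint union of teams.

When $\min(\ell,r)=2$, a team is the incidence graph of a complete graph. When $\ell=r\ge3$, it is a projective plane; for example, $\ell=r=5$ gives 21 workers and 21 tasks. For fixed $\ell$, teams exist for all large $r$ with $\ell\mid r(r-1)$ (Wilson, 1975).

Teams have bounded size. For a finite prior, the exact estimator $\hat\mu^*$ on a Steiner assignment is therefore computable in time linear in $n$, with a constant exponential in the team size.

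### 3.2 Guarantees for Close Variances

Let $\sigma_u^2=1+\varepsilon x_u$, where the $x_u$ are i.i.d. and bounded, with mean 0 and variance 1. An example is the uniform prior on $\{1-\varepsilon,1+\varepsilon\}$. Put $a=1/(\ell+\tau^{-2})$. Constants in this subsection may depend on $\ell,r,d,\tau,g$ and the law of $x_u$, but never on $G$ or $n$.

**Theorem 1.** *For each $g\ge2$ there is a polynomial $P_g$, independent of the assignment, with the following property. Suppose every task within distance $2g$ of $i$ has $\ell$ workers, all of load $r$, and lies on no $k$-gon with $k<g$. Then*

$$R_i=P_g(\varepsilon)+4a\Big(-\frac{da^2\varepsilon^2}{2}\Big)^{g}c_g(i)+O(\varepsilon^{2g+1}).$$

The polynomial $P_g$ describes the tree. Relative to the tree, repeated pairs hurt, triangles help, quadrangles hurt, and so on. This suggests avoiding repeated pairs and then creating as many triangles as possible. Define

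$$c_{\max}=\binom\ell2(r-1)\big(\min(\ell,r)-1\big),\qquad R^*=P_3(\varepsilon)-\tfrac12d^3a^7c_{\max}\,\varepsilon^6 .$$

**Theorem 2.** *There are $\varepsilon_0,c>0$ such that the following hold for $0<\varepsilon<\varepsilon_0$.*

*(a) If a team exists and $n_*\mid n$, every feasible assignment of minimum risk is a Steiner assignment. All Steiner assignments have risk $R^*+O(\varepsilon^7)$.*

*(b) If no team exists, every feasible assignment has risk at least $R^*+c\varepsilon^6$.*

*(c) In either case $R_{\rm rand}=P_3(\varepsilon)+O(\varepsilon^7)$, and disjoint copies of one fixed $(\ell,r)$-regular assignment have risk at most $R_{\rm rand}-c\varepsilon^6$.*

Part (a) describes the exact minimizers at a fixed positive $\varepsilon$, for all admissible $n$ at once. In particular, any rewiring that connects the optimal teams strictly increases the error. For $\ell=r\ge3$, parts (a) and (b) show that the $\varepsilon^6$ term of the best attainable risk decides whether a projective plane of order $\ell-1$ exists.

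### 3.3 Guarantees in High Dimension

In Theorem 2 the data say little about the variances, and the gain is small. We next consider large $d$, where the data say a great deal. Call a prior *smooth* if $\log\sigma_u^2$ has a compactly supported $C^1$ density on $\mathbb R$ with finite Fisher information.

**Theorem 3.** *Let $\tau=\infty$, $r\ge\ell$, and $X^*=2(\ell-1)/(r(\ell-1)^2-1)$. There is $c=c(\ell,r)>0$, and for each $\eta>0$ there is $\varepsilon_1>0$, such that the following hold for every smooth prior on $[1-\varepsilon_1,1+\varepsilon_1]$ and all sufficiently large $d$.*

*(a) Every team has excess within $\eta$ of $X^*$. Every other connected $(\ell,r)$-regular assignment has excess at least $X^*+c$.*

*(b) If $\ell=2$, then $X_{\rm rand}\ge 2/(r-2)-\eta$ for $r\ge3$, and $X_{\rm rand}\ge1/\eta$ for $r=2$.*

For $\ell=2$ we have $X^*=2/(r-1)$, so choosing the assignment at random wastes at least one task per worker. With $r=3$, teams of four cut the excess by a factor of at least about two. With $r=2$, teams of three cut it by an arbitrarily large factor.

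The next theorem drops the assumption that the variances are close.

**Theorem 4.** *Let $\tau=\infty$, and fix $\ell$ and any smooth prior. There is $\gamma>0$ such that for every $\eta>0$, all $r\ge r_0(\eta)$ and all $d\ge d_0(r,\eta)$, every team $G^*$ satisfies*

$$R(G^*)\le R_{\rm rand}-\frac{\gamma-\eta}{r^2},\qquad R(G^*)\le R(G)+\frac{\eta}{r^2}\quad\text{for all linear $(\ell,r)$-regular }G.$$

Here the excess is of order $1/r$. Teams improve on the random assignment at the next order, and no linear assignment improves on teams at that order.

### 3.4 No Universally Optimal Assignment

**Theorem 5.** *Let $\tau=\infty$ and $r\ge\ell$, and let the prior be uniform on $\{s,2s,\dots,(S-1)s,1\}$. There are $c,C>0$, depending only on $\ell,r,d$, such that for every $S\ge2$, all sufficiently small $s$ and every team $G^*$,*

$$X(G^*)\ge cS^{-\Delta},\qquad \limsup_n\mathbb EX(G_n)\le CS^{-\Delta-1}.$$

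Suppose $\tau=\infty$, $r\ge\ell$ and a team exists. Theorems 2 and 5 then show that for large multiples $n$ of $n_*$, no assignment is optimal for all finite priors. The reversal comes from a precise worker whose co-workers are all noisy. On a tree, other precise workers expose those co-workers. In a closed team there is nobody else to do so.

## 4 Proofs of Theorems

The three lemmas of this section are proved in Appendix B.

### 4.1 Proof of Theorem 1

For now assume only that the tasks within distance $2g$ of $i$ have $\ell$ workers, each of load at most $r$. Let $B$ consist of these tasks and their workers. Put

$$f=\bar\mu_i-a\sum_{u\in M_i}A_{iu}=\sum_{u\in M_i}(w_{iu}-a)Y_{iu}.$$

The linear estimator $a\sum_uA_{iu}$ has MSE $da$. Hence

$$R_i=da-\Gamma,\qquad \Gamma=\mathbb E\big\|\mathbb E[f\mid Y]\big\|^2 .$$

Define $\Gamma^-$ by conditioning only on the data in $B$. Define $\Gamma^+$ by also revealing the variances of the workers at distance $2g+1$. Given these variances, the data outside $B$ are irrelevant, so $\Gamma^-\le\Gamma\le\Gamma^+$.

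Now give each edge $e=(j,u)$ of $B$ its own parameter, so that $A_{ju}$ has noise variance $1+\varepsilon_ex_u$. Compute the weights $w_{iu}$ from these variances. A monomial $\prod_e\varepsilon_e^{\alpha_e}$ corresponds to a multigraph $\alpha$ with $|\alpha|=\sum_e\alpha_e$ edges.

**Lemma 1.** *The functions $\Gamma^\pm$ are smooth near zero and have the same Taylor coefficients $\Gamma_\alpha$ for $|\alpha|\le2g$. These satisfy:*

*(i) $\Gamma_\alpha$ depends only on the isomorphism type of $\alpha$ rooted at $i$.*

*(ii) $\Gamma_\alpha=0$ unless $\alpha$ is connected, contains $i$, and has minimum degree at least 2.*

*(iii) For a path $i,u,j$ with both edges doubled, $\Gamma_\alpha=\frac12d^2a^2(1-a)^3$. For a $g$-gon through $i$, $\Gamma_\alpha=-4a(-da^2/2)^g$.*

There are finitely many possible balls $B$. Setting all $\varepsilon_e=\varepsilon$ therefore gives, uniformly in $G$,

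$$R_i=da-\sum_{|\alpha|\le2g}\Gamma_\alpha\varepsilon^{|\alpha|}+O(\varepsilon^{2g+1}). \tag{2}$$

By (ii), each contributing $\alpha$ has at most $g$ tasks and at most $g$ workers. Under the hypothesis of the theorem, it is either a $g$-gon or supported on a tree.

Fix a rooted tree with at most $2g$ vertices, of which at most $g$ are tasks. The number of locally injective homomorphisms into $G$ sending its root to $i$ depends only on $(\ell,r)$. Each of them is injective, since otherwise its image would contain a cycle on fewer than $2g$ vertices. Thus the tree terms of (2), together with $da$, form a polynomial $P_g$ independent of $G$. Part (iii) gives the remaining term. ∎

We record one more consequence of (2). For $g=2$, a contributing $\alpha$ with two tasks is a doubled path or a 2-gon. So if all tasks within distance 4 of $i$ have $\ell$ workers, and all loads are at most $r$, then

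$$R_i=P_2(\varepsilon)+\frac{d^2a^2\varepsilon^4}{2}\Big[(1-a)^3\sum_{u\in M_i}(r-|N_u|)+2a^3c_2(i)\Big]+O(\varepsilon^5). \tag{3}$$

By construction, $P_3=P_2+O(\varepsilon^5)$ and $P_2(0)=da$.

### 4.2 Proof of Theorem 2

Let $G$ be feasible and define

$$\phi_j=R_j-R^*+da^2(|M_j|-\ell).$$

The budget constraint gives $R(G)\ge R^*+\frac1n\sum_j\phi_j$. We claim that every component with $n'$ tasks that is not a team satisfies

$$\sum_j\phi_j\ge c\,\varepsilon^6n'. \tag{4}$$

Work within one such component. Call a task *irregular* if $|M_j|\ne\ell$. Call it *flawed* if it lies on a 2-gon or has a worker of load below $r$. Partition the tasks as follows.

- $V_0$ contains the tasks within distance 6 of an irregular task.
- $V_1$ contains the remaining tasks within distance 6 of a flawed task.
- $V_2$ contains all other tasks.

**Counting triangles.** Let $i\in V_2$ and fix distinct $u,v\in M_i$. A 3-gon $i,u,j,z,k,v$ is determined by the worker $z$, for which there are at most $(r-1)(\ell-1)$ choices. It is also determined by the tasks $(j,k)$, for which there are at most $(r-1)^2$ choices. Hence $c_3(i)\le c_{\max}$. In a team, all choices in the smaller of these counts occur, so $c_3(i)=c_{\max}$.

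Conversely, suppose that all tasks within distance 2 of $i$ lie in $V_2$ and attain $c_{\max}$.

If $r\ge\ell$, consider for each worker the set consisting of her and her co-workers. Equality at a task means that all its workers have the same such set. Fix $u\in M_i$ and apply this at every task of $u$. Every member of $u$'s set then has that same set, so it is the worker set of the component.

If $r<\ell$, equality at $i$ means that any two of the $1+\ell(r-1)$ tasks within distance 2 of $i$ share a worker. Each of them meets exactly $\ell(r-1)$ other tasks, so they exhaust the component.

In both cases all tasks of the component are within distance 4 of $i\in V_2$. None is irregular or flawed, so the component is a team, contrary to assumption.

**Counting defects.** Let $n_0=\sum_j\big||M_j|-\ell\big|$. Let $n_1$ count the flawed tasks in $V_1$, and let $n_2$ count the tasks in $V_2$ with $c_3<c_{\max}$.

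Suppose a set $U$ of tasks contains all irregular tasks. Then $O\big(\sum_{j\in U}(1+|M_j|)\big)$ tasks lie within distance 14 of $U$, because a shortest path to $U$ passes only through vertices of bounded degree before its end. Also, $1+|M_j|\le(\ell+2)\big||M_j|-\ell\big|$ for irregular $j$.

Every task of $V_1$ is within distance 12 of a task counted in $n_0$ or $n_1$. By the previous step, every task is within distance 14 of one counted in $n_0$, $n_1$ or $n_2$. Therefore

$$|V_0|\le Cn_0,\qquad |V_1|\le C(n_0+n_1),\qquad n'\le C(n_0+n_1+n_2). \tag{5}$$

**Charging.** With $a_k=1/(k+\tau^{-2})$, we have

$$a_k-a+a^2(k-\ell)=a^2a_k(k-\ell)^2\ge a^2a_{\ell+1}|k-\ell|.$$

By (1), $R_j\ge da_{|M_j|}-C\varepsilon$. Thus $\phi_j\ge c\big||M_j|-\ell\big|-C\varepsilon$ for every task.

Use this bound on $V_0$, equation (3) on $V_1$, and Theorem 1 with $g=3$ on $V_2$. Together with (5), they give

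$$\sum_j\phi_j\ge(c-C\varepsilon)n_0+c\varepsilon^4n_1-C\varepsilon^5(n_0+n_1)+c\varepsilon^6n_2-C\varepsilon^7n'.$$

For small $\varepsilon$, the last inequality of (5) now yields (4). This proves (b).

On a team, Theorem 1 gives $\phi_j=O(\varepsilon^7)$. By (4), every other component has a strictly larger average of $\phi_j$ than the best team. Copies of the best team thus beat any feasible assignment with a component that is not a team. This proves (a).

For (c), the formula for $R_{\rm rand}$ follows from Theorem 1, the local tree structure of $G_n$, and the bound $R_i\le da$. It remains to find a linear regular assignment containing a 3-gon. If $\min(\ell,r)=2$, take a team. Otherwise take a prime $p\ge\max(\ell,r)$. Let the workers be the points of $\{0,\dots,\ell-1\}\times\mathbb F_p$, and let the tasks be the lines with slopes $0,\dots,r-1$. The points $(0,0),(1,0),(2,2)$ span a 3-gon. ∎

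### 4.3 Proof of Theorem 3

Let $G$ be regular and $\theta_u=\log\sigma_u^2$. Define $W\times W$ matrices supported on $M_i\times M_i$ by

$$(F_i)_{uv}=\big(\delta_{uv}-\sqrt{w_{iu}w_{iv}}\big)^2,\qquad (H_i)_{uv}=\bar\sigma_i^2(w_{iu}\delta_{uv}-w_{iu}w_{iv}).$$

Put $F=\sum_iF_i$ and $H=\sum_iH_i$. By Appendix A, $\frac d2F$ is the Fisher information for $\theta$, and $H\succeq0$ measures the loss from misestimating $\theta$. Let $D$ be the diagonal part of $F$, and write

$$D^{-1/2}FD^{-1/2}=I+Q,\qquad \tilde H=D^{-1/2}HD^{-1/2}.$$

For $u\ne v$ we have $w_{iu}w_{iv}\le(1-w_{iu})(1-w_{iv})$. Cauchy–Schwarz then gives $0\preceq F\preceq\ell D$, so the spectrum of $Q$ lies in $[-1,\ell-1]$. On this interval the polynomials

$$\varphi_N(y)=\frac{1-y^4\omega(y)^{2N}}{1+y},\qquad \omega(y)=1-\frac{1+y}{\ell},$$

increase to $\varphi_\infty(y)=1/(1+y)$. Set $\Phi_N(G)=\frac2n\,\mathbb E\operatorname{tr}[\tilde H\varphi_N(Q)]$.

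**Lemma 2.** *Let $\tau=\infty$ and let the prior be smooth.*

*(i) For fixed $N<\infty$, we have $X(G)\ge\Phi_N(G)-o(1)$ as $d\to\infty$, uniformly over $(\ell,r)$-regular $G$.*

*(ii) For a team $G^*$ with $r\ge\ell$, we have $I+Q\succeq\kappa I$, where $\kappa>0$ depends only on $\ell$ and the range of the prior. Moreover, $X(G^*)\to\Phi_\infty(G^*)$ as $d\to\infty$.*

Let $\Omega_{uv}=|N_u\cap N_v|$ for $u\neq v$, and $\Omega_{uu}=0$. The row sums of $\Omega$ equal $\Delta$, and $\Omega+rI$ is a Gram matrix. So its eigenvalues $\lambda$ lie in $[-r,\Delta]$.

Put $b=r(\ell-1)^2$. At $\theta=0$ we have $Q=\Omega/b$ and $\tilde H=(\Delta I-\Omega)/(\ell b)$. For finite $N$, $\Phi_N$ is an average of continuous functions of bounded neighborhoods. Hence, as $\varepsilon_1\to0$, uniformly in $G$ and the prior,

$$\Phi_N(G)\to\frac{2}{rm}\sum_\lambda(\Delta-\lambda)\frac{\varphi_N(\lambda/b)}{b}. \tag{6}$$

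For a team the same holds with $N=\infty$. Its eigenvalues are $\Delta$, once, and $-1$, with multiplicity $\Delta$. The limit is then $\frac2r\cdot\frac{\Delta}{b-1}=X^*$.

For other assignments, use the following inequality on $[-r,\Delta]$:

$$\frac1{b+\lambda}\ge\frac1{b-1}-\frac{\lambda+1}{(b-1)^2}+\frac{(\lambda+1)^2}{(b-1)^2(b+\Delta)}.$$

By Dini's theorem, $\varphi_N(\lambda/b)/b$ obeys the same bound up to a uniform error that vanishes as $N\to\infty$. Insert this bound in (6). The first term gives $X^*$. The second contributes a nonnegative amount, because

$$\operatorname{tr}[(\Delta I-\Omega)(\Omega+I)]=m\Delta-\operatorname{tr}\Omega^2\le0.$$

For the third, note that

$$\operatorname{tr}[(\Delta I-\Omega)(\Omega+I)^2]=\sum_{u<v}\Omega_{uv}\,\|(\Omega+I)(e_u-e_v)\|^2 .$$

If some worker has the same column of $\Omega+I$ as all her co-workers, her component is a team. So in any other connected assignment, every worker occurs in a nonzero summand, and the sum is at least $m/2$. Choosing $N$, then $\varepsilon_1$, then $d$ proves (a).

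For (b), we have $b=\Delta=r$. The expected spectral distribution of $\Omega$ on $G_n$ converges to the spectral measure $\rho$ of the $r$-regular tree, which is symmetric. Thus $\int\frac{r}{r+\lambda}\,d\rho$ is the expected number of visits of simple random walk to its starting point. This equals $\frac{r-1}{r-2}$, and is infinite for $r=2$. As $N\to\infty$, the bound from (6) therefore increases to

$$\frac2r\int\frac{r-\lambda}{r+\lambda}\,d\rho=\frac{2}{r-2}.\qquad∎$$

### 4.4 Proof of Theorem 4

Let $G$ be linear and regular. Write $\tilde H=h-Q'$, where $h$ is diagonal and $Q'$ has zero diagonal. Define the polynomials

$$\psi_N(y)=\frac{1+y\,\omega(y)^{2N}}{1+y},\qquad \chi_N(y)=\frac{1-y^2\omega(y)^{2N}}{1+y}.$$

Then $\varphi_N=1-y+y^2-y^3\psi_N=1-y+y^2\chi_N$, and so

$$\operatorname{tr}[\tilde H\varphi_N(Q)]=\operatorname{tr}h+\operatorname{tr}[hQ^2+Q'Q]-\operatorname{tr}[hQ^3\psi_N(Q)]-\operatorname{tr}[Q'Q^2\chi_N(Q)]. \tag{7}$$

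Let $\nu_G=\frac\Delta m\sum_\lambda\lambda^2\delta_\lambda$, where $\lambda$ now runs over the eigenvalues of $\Omega/\Delta$. By linearity, $\nu_G$ is a probability measure on $[-\frac1{\ell-1},1]$.

**Lemma 3.** *There are a bounded positive function $\bar h$ and positive semidefinite Hilbert–Schmidt operators $\mathcal T,\mathcal T'$ on $L^2$ of the prior, independent of $r$, with $0<\|\mathcal T\|\le\ell-1$, such that for each fixed $k\ge3$,*

$$\frac\Delta m\mathbb E\operatorname{tr}[hQ^k]=\operatorname{tr}[\bar h\mathcal T^k]\int\lambda^{k-2}d\nu_G+o(1),$$

$$\frac\Delta m\mathbb E\operatorname{tr}[Q'Q^{k-1}]=\operatorname{tr}[\mathcal T'\mathcal T^{k-1}]\int\lambda^{k-2}d\nu_G+o(1)$$

*as $r\to\infty$, uniformly over linear regular $G$. Both left sides are $o(1)$ if $G$ has no $k$-gon. For $k=2$ they converge uniformly to limits independent of $G$. Finally, $\mathbb Eh_{uu}$ does not depend on $G$ or $u$.*

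Let $(t_s,f_s)$ be orthonormal eigenpairs of $\mathcal T$. The numbers

$$\alpha_s=t_s^2\langle f_s,\bar hf_s\rangle,\qquad\beta_s=t_s\langle f_s,\mathcal T'f_s\rangle$$

are nonnegative and summable. Applying Lemma 3 to each monomial in (7) gives

$$\Phi_N(G)=\Psi_r-\frac{2\ell}{r\Delta}\Big(\int U_N\,d\nu_G+o(1)\Big), \tag{8}$$

where $\Psi_r$ depends on neither $G$ nor $N$, and

$$U_N(\lambda)=\sum_s\lambda t_s\big[\alpha_s\psi_N(\lambda t_s)+\beta_s\chi_N(\lambda t_s)\big].$$

Put $U=\sum_s(\alpha_s+\beta_s)\frac{t_s}{1+t_s}>0$. We evaluate (8) in three cases.

*Any linear assignment.* On $[-1,0]$, both $\psi_N$ and $\chi_N$ are nonnegative, so $U_N(\lambda)\le0$ for $-\frac1{\ell-1}\le\lambda\le0$. On $[0,\ell-1]$, both converge uniformly to $1/(1+y)$, and $y/(1+y)$ is increasing. Hence $\int U_N\,d\nu_G\le U+\eta_N$, with $\eta_N\to0$ independent of $G$ and $r$. Also, $U_N(1)\to U$.

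*A team.* Here $\nu_{G^*}$ has mass $\Delta/(\Delta+1)$ at 1, so the integral tends to $U_N(1)$ as $r\to\infty$. The entries of $Q$ and $Q'$ are $O(1/r)$, with $\Delta$ nonzero entries per row, and $h$ is bounded. Thus $\|\tilde H\|\le C$ and $\operatorname{tr}Q^2\le Cm/r$. Lemma 2(ii) then gives

$$0\le\Phi_\infty(G^*)-\Phi_N(G^*)\le C(1-\kappa/\ell)^{2N}r^{-2}.$$

*The random assignment.* Since $\Phi_N$ is a local average, $\mathbb E\Phi_N(G_n)$ converges to its value on any regular assignment of sufficiently large girth. By Lemma 3, that value is (8) with the integral replaced by zero.

Choose $N$, then $r$, then $d$, and apply Lemma 2. The theorem follows with $\gamma=2\ell U/(\ell-1)$. ∎

### 4.5 Proof of Theorem 5

Call a worker *noisy* if her variance is 1, and *precise* otherwise.

**Teams.** Fix a task $i$, distinct $u,v\in M_i$, and $1\le k<S$. Consider the configuration in which $u$ has variance $ks$ and the rest of the team is noisy, and the corresponding configuration for $v$. Each has probability $S^{-\Delta-1}$.

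Let $p_u,p_v$ be the two densities of $Y$, and let $\bar\mu_i^u,\bar\mu_i^v$ be the two oracle outputs. The two conditional excesses sum to at least

$$\tfrac12\int\min(p_u,p_v)\,\|\bar\mu_i^u-\bar\mu_i^v\|^2\,dY.$$

As $s\to0$, the difference $\bar\mu_i^u-\bar\mu_i^v$ tends to $Y_{iu}-Y_{iv}$. The densities tend to nondegenerate Gaussian densities, because no task has two precise workers. By Fatou's lemma, the integral is eventually at least a positive constant depending only on $\ell,r,d$. Summing over $k$ gives $X_i\ge cS^{-\Delta}$.

**The random assignment.** Suppose the ball of radius 5 around $i$ is a tree. Say that two workers *agree* if their answers to a common task differ by at most $s^{1/4}$. With probability tending to one as $s\to0$, co-workers in the ball agree exactly when both are precise. Assume this event.

Call a worker *confirmed* if she agrees with some co-worker. *Trust* $u\in M_i$ if she is confirmed, or if none of her co-workers is confirmed. Output the mean of the trusted answers, or of all answers if nobody is trusted.

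A precise worker is always trusted. Indeed, if she is not confirmed, then all her co-workers are noisy and hence unconfirmed.

Now suppose a noisy worker $u$ is trusted. Each of her $\Delta$ co-workers is unconfirmed, so is either noisy or has a noisy co-worker on a task not assigned to $u$. On a tree these noisy workers are distinct. Counting $u$, the ball then contains at least $\Delta+1$ noisy workers, which has probability at most $CS^{-\Delta-1}$.

Outside that event, exactly the precise workers are trusted, and the output approaches $\bar\mu_i$ in $L^2$ as $s\to0$. Both are convex combinations of the answers. So, given any variances, their difference has second and fourth moments bounded in terms of $\ell$ and $d$. The exceptional events therefore contribute at most $CS^{-\Delta-1}+o(1)$. The optimal estimator has no larger excess. ∎

## 5 Conclusion

An optimal inference algorithm on a random regular assignment need not be an optimal crowdsourcing scheme. For close variances, the best use of a budget is to form small closed teams with no repeated pairs and as many triangles as possible. The same teams beat the random assignment for every smooth prior once the workload and dimension are large.

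These gains concern the excess over the oracle, which can be a small part of the total error. Our thresholds on $\varepsilon$, $r$ and $d$ are not explicit, and adaptive assignments are not considered. Two questions remain open: what the optimum is when no Steiner team exists, and where the ranking changes between the priors of Theorems 2 and 5.

## A Model Derivations

For a task $i$, put $K_{uv}=\sigma_u^{-2}\delta_{uv}-\bar\sigma_i^2\sigma_u^{-2}\sigma_v^{-2}$. Given the variances, $Y_i$ has density proportional to

$$\Big(\bar\sigma_i^2\prod_u\sigma_u^{-2}\Big)^{d/2}\exp\Big(-\tfrac12\sum_{u,v}K_{uv}\langle Y_{iu},Y_{iv}\rangle\Big).$$

When $\tau=\infty$, this density lives on the subspace $\sum_uY_{iu}=0$.

The vectors $(KY_i)_u=(A_{iu}-\bar\mu_i)/\sigma_u^2$ are jointly $\mathcal N(0,K\otimes I_d)$. The score for $\sigma_u^2$ is $\frac12\big(\|(KY_i)_u\|^2-dK_{uu}\big)$, so the Fisher information for the variances has entries $\frac d2K_{uv}^2$. At unit variances and $|M_i|=\ell$, we have $K_{uv}=\delta_{uv}-a$.

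Since $\sigma_u\sigma_vK_{uv}=\delta_{uv}-\sqrt{w_{iu}w_{iv}}$, the information for $\theta$ is $\frac d2F_i$. Also, $\partial w_{iu}/\partial\theta_v=-w_{iu}(\delta_{uv}-w_{iv})$. For $\tau=\infty$ this gives

$$\sum_{u\in M_i}\sigma_u^2\,\nabla w_{iu}\nabla w_{iu}^\top=H_i. \tag{9}$$

## B Proofs of Lemmas

### B.1 Proof of Lemma 1

Let $\mathbb E_0$ denote expectation over the data at unit variances, and let $L_j$ be the likelihood ratio of $Y_j$ with respect to that law. Then

$$\Gamma^-=\mathbb E_0\,\frac{\big\|\mathbb E_x[f\prod_jL_j]\big\|^2}{\mathbb E_x\prod_jL_j}. \tag{10}$$

For $\Gamma^+$, the revealed $x_u$ are averaged outside the fraction. Every derivative of the integrand is bounded by a polynomial in $Y$ times $\exp(C\max_e|\varepsilon_e|\,\|Y\|^2)$. This proves smoothness near zero.

To compute the coefficient of $\alpha$, set $\varepsilon_e=0$ off its support. Different components of the support are then independent, and $\Gamma^\pm$ depend only on the component containing $i$. So the coefficient vanishes unless $\alpha$ is connected and contains $i$. In that case $\alpha$ reaches no revealed worker, and the two coefficients coincide. Each task of $\alpha$ has $\ell$ answers, and those off the support have unit variance. This gives (i).

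For (ii), consider the three kinds of vertex.

- If a worker $u$ has degree one, through an edge $e$, then $x_u$ enters only through $\varepsilon_ex_u$. The $\varepsilon_e$-derivatives at zero of both inner expectations in (10) contain the factor $\mathbb Ex_u=0$.
- If a task $j\ne i$ has degree one, the corresponding derivative of the integrand is a score of $Y_j$ times a function of the other data. Its $\mathbb E_0$-mean is zero.
- The function $f$ vanishes when all parameters at $i$ vanish, and (10) is quadratic in $f$. So $i$ has degree at least two.

For (iii), let $K_{uv}=\delta_{uv}-a$. To first order, $f=-a\sum_u\varepsilon_{iu}x_u(KY_i)_u$. The part of $\Gamma^-$ that is quadratic in the parameters at $i$ is therefore

$$da^2\sum_{u,v\in M_i}\varepsilon_{iu}\varepsilon_{iv}K_{uv}\,\mathbb E[\hat x_u\hat x_v],\qquad \hat x_u=\mathbb E[x_u\mid Y_{-i}], \tag{11}$$

where $Y_{-i}$ is the data of the other tasks in $B$.

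For the doubled path, $\hat x_u$ equals $\varepsilon_{ju}$ times a score, to first order. So $\mathbb E\hat x_u^2$ has leading term $\frac d2(1-a)^2\varepsilon_{ju}^2$, and (11) gives the stated coefficient.

For the $g$-gon, removing $i$ leaves a path from $u$ to $v$ with $g-1$ tasks. We have

$$\mathbb E[\hat x_u\hat x_v]=-\mathbb E\operatorname{Cov}(x_u,x_v\mid Y_{-i}).$$

For a task $j$ on the path, let $s,t$ be its two variance perturbations, and write

$$L_j(s,t)=L_j(s,0)L_j(0,t)(1+J_j),\qquad J_j=st\big[\partial_s\partial_t\log L_j(0,0)+O(|s|+|t|)\big].$$

Let $\langle\cdot\rangle$ denote expectation under the product prior tilted by the one-variable factors, and let $Z=\prod_j(1+J_j)$. The posterior covariance is

$$\frac{\langle x_ux_vZ\rangle\langle Z\rangle-\langle x_uZ\rangle\langle x_vZ\rangle}{\langle Z\rangle^2}.$$

It vanishes if any $J_j$ is replaced by zero. Its lowest-order terms thus contain each $J_j$ exactly once, and in them the tilts and the denominator can be dropped. Since the $x$'s have mean 0 and variance 1, only $\langle x_ux_v\prod_jJ_j\rangle$ survives, and its coefficient is $\prod_j\partial_s\partial_t\log L_j(0,0)$.

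Under $\mathbb E_0$ these factors are independent, each with mean $-da^2/2$ by Appendix A. From (11) we obtain

$$\Gamma_\alpha=2da^3(-da^2/2)^{g-1}=-4a(-da^2/2)^g.\qquad∎$$

### B.2 Proof of Lemma 2

Let $\hat w(Y)$ be any probability vector on $M_i$, and put $\zeta_u=\hat w_u-w_{iu}$. Consider the Gram matrix of the $\ell$ standard Gaussian vectors $(A_{iu}-\mu_i)/\sigma_u$. Its eigenvalues lie in $d(1\pm d^{-1/4})$, except with probability smaller than any power of $1/d$. Since $\sum_u\zeta_u=0$ and $|\zeta_u|\le1$, we have, uniformly in $G$ and $\hat w$,

$$\mathbb E\Big\|\sum_u\hat w_uA_{iu}-\bar\mu_i\Big\|^2=(1+o(1))\,d\,\mathbb E\sum_u\sigma_u^2\zeta_u^2+o(1). \tag{12}$$

(i) The polynomial $q(y)=(1-y^2\omega(y)^N)/(1+y)$ satisfies $2q-(1+y)q^2=\varphi_N$. Put

$$\Xi=D^{-1/2}q(Q)D^{-1/2},\qquad z_u(\theta)=2\sigma_u^2\,\Xi\,\nabla w_{iu}.$$

The vector field $z_u$ involves only workers within a bounded distance of $i$. On the support of the prior, it and its derivatives are bounded uniformly in $G$.

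Let $p(\theta,Y)$ be the joint density, and put $\xi_u=\operatorname{div}_\theta(z_up)/p$. Integration by parts gives

$$\mathbb E[\zeta_u\xi_u]=\mathbb E[z_u^\top\nabla w_{iu}].$$

Moreover, $\xi_u$ is $z_u^\top$ times the score, plus a function of $\theta$ with bounded second moment. Hence

$$\mathbb E[\xi_u^2/\sigma_u^2]=\tfrac d2\,\mathbb E[z_u^\top Fz_u/\sigma_u^2]+O(1).$$

Now use $d\sigma_u^2\zeta_u^2\ge2\zeta_u\xi_u-\xi_u^2/(d\sigma_u^2)$ together with (9):

$$d\,\mathbb E\sum_u\sigma_u^2\zeta_u^2\ge2\,\mathbb E\operatorname{tr}[H_i(2\Xi-\Xi F\Xi)]-O(1/d).$$

Since $2\Xi-\Xi F\Xi=D^{-1/2}\varphi_N(Q)D^{-1/2}$, applying (12) and averaging over $i$ proves (i).

(ii) Let $\Pi_i$ be the orthogonal projection of $\mathbb R^{M_i}$ onto the complement of the unit vector $(\sqrt{w_{iu}})_u$. Then $y^\top F_iy=\|\Pi_i\operatorname{diag}(y)\Pi_i\|_{\rm F}^2$. For distinct $u,v\in M_i$, the vector $\sigma_ue_u-\sigma_ve_v$ lies in the range of $\Pi_i$. Thus

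$$y^\top F_iy\ge\Big(\frac{\sigma_u^2y_u+\sigma_v^2y_v}{\sigma_u^2+\sigma_v^2}\Big)^2 .$$

In a team every pair of workers occurs in exactly one task. Therefore

$$y^\top Fy\ge c\sum_{u<v}(\sigma_u^2y_u+\sigma_v^2y_v)^2\ge c'(m-2)\|y\|^2 .$$

As $m-2\ge r/2$ and $D\preceq rI$, we get $I+Q\succeq\kappa I$.

The covariance of $Y$ determines every sum $\sigma_u^2+\sigma_v^2$. Since $m\ge3$, it determines the variances linearly. Apply this linear map to the empirical covariances over the $d$ coordinates, and take one Fisher-scoring step.

The resulting estimator $\hat\theta$ is a smooth function of the empirical covariances on a neighborhood of their possible means. It satisfies

$$\hat\theta-\theta=\tfrac2dF^{-1}\cdot\text{score}+\text{a remainder quadratic in their fluctuations}.$$

The empirical covariances leave this neighborhood with probability $O(e^{-cd})$, and then we use equal weights. Otherwise we use $\hat w=w_i(\hat\theta)$. Taylor expansion, (9) and (12) give

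$$\limsup_{d\to\infty} X_i\le2\,\mathbb E\operatorname{tr}[H_iF^{-1}].$$

Averaging over $i$ gives $\limsup_d X(G^*)\le\Phi_\infty(G^*)$. Part (i) with $N\to\infty$ gives the matching lower bound. ∎

### B.3 Proof of Lemma 3

Consider one task with workers $1,\dots,\ell$, and define

$$\bar D(\theta_1)=\mathbb E[(1-w_1)^2\mid\theta_1],\qquad \bar h(\theta_1)=\frac{\mathbb E[\bar\sigma^2w_1(1-w_1)\mid\theta_1]}{\bar D(\theta_1)},$$

$$\mathcal T(\theta_1,\theta_2)=\frac{(\ell-1)\,\mathbb E[w_1w_2\mid\theta_1,\theta_2]}{\sqrt{\bar D(\theta_1)\bar D(\theta_2)}}.$$

Define $\mathcal T'$ in the same way, with $\bar\sigma^2w_1w_2$ in place of $w_1w_2$. Both kernels are bounded and positive.

With $\Lambda=\sum_u\sigma_u^{-2}$, the two integrands are $\sigma_1^{-2}\sigma_2^{-2}\Lambda^{-k}$ for $k=2,3$. The identity

$$\Lambda^{-k}=\frac1{(k-1)!}\int_0^\infty t^{k-1}e^{-t\Lambda}\,dt$$

expresses each kernel as a positive mixture of kernels of the form $g(\theta_1)g(\theta_2)$. So both operators are positive semidefinite. The inequality $w_1w_2\le(1-w_1)(1-w_2)$ and Cauchy–Schwarz give $\|\mathcal T\|\le\ell-1$.

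In a linear assignment, the $r$ tasks of a worker $u$ have disjoint sets of other workers. Hence $\mathbb Eh_{uu}$ is independent of $G$. Also, $D_{uu}/r\to\bar D(\theta_u)$ and $h_{uu}\to\bar h(\theta_u)$ in $L^2$, uniformly in $G$. All these quantities are bounded above and away from zero.

Expand each trace over the closed $k$-step walks of the graph with adjacency matrix $\Omega$. Each step uses a unique task. The number of such walks is

$$m\Delta^{k-1}\int\lambda^{k-2}\,d\nu_G\le m\Delta^{k-1},$$

and each has weight $O(r^{-k})$. After normalizing by $\Delta/m$, we may therefore replace $D_{uu}$ by $r\bar D(\theta_u)$ and $h_{uu}$ by $\bar h(\theta_u)$, with total error $o(1)$. For $k=2$, all $m\Delta$ walks then have the same expected weight, which settles that case.

Let $k\ge3$. Call an open walk *clean* if the task of each step meets the union of the earlier tasks only in the current worker. By linearity, at most $k\ell$ tasks violate this at any step. So only $O(mr^{k-2})$ open walks of $k-1$ steps are not clean, and each closes in at most one way.

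Discard every closed walk for which deleting some step leaves an open walk that is not clean. This costs $O(1/r)$ after normalization. Each remaining walk is a $k$-gon whose tasks share no workers other than those joining consecutive steps.

For such a walk, condition on the variances of its $k$ workers. The other workers of its tasks are distinct, so they can be averaged independently. The expected weight is then $\Delta^{-k}\operatorname{tr}[\bar h\mathcal T^k]$ for the first trace, and $\Delta^{-k}\operatorname{tr}[\mathcal T'\mathcal T^{k-1}]$ for the second. Multiplying by the number of walks proves both formulas. If $G$ has no $k$-gon, no walk remains and both normalized traces are $o(1)$. ∎
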